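\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Gb}{G^{\mathrm b}}
\newcommand{\Gp}{G^{\mathrm p}}
\newcommand{\Ge}{G^{\mathrm e}}
\newcommand{\tO}{\tilde O}
\newcommand{\tw}{\tilde\omega}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal Codebooks Beyond the Simplex in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Weak Simplex Conjecture, now a theorem, identifies the best codebook of $n+1$ unit-energy codewords for the $n$-dimensional Gaussian channel. We determine the shape of the best codebooks of $n+k$ such codewords, $2\le k\le n-1$, for all sufficiently large $n$. The result holds at \emph{every} noise level if $k$ exceeds a constant multiple of $n^{3/4}$. For smaller $k$ it requires the signal-to-noise ratio per dimension to stay below a constant. In this range, an exact minimizer of the average error probability is either a regular simplex with orthogonal antipodal pairs, or a cross-polytope and a regular simplex displaced along a common axis. The transition occurs at $k\sim n/\sqrt{\max\{2\ln n,1/(4\sigma^2)\}}$, where $\sigma^2$ is the noise variance. The proof relaxes the dimension constraint and reduces the error probability to a pair energy.
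\end{abstract}

\section{Introduction}

How should $M$ equally likely codewords be placed on the unit sphere of $\mathbb R^n$ so that they are best distinguished in Gaussian noise of variance $\sigma^2$ per dimension? For $M=n+1$, the Weak Simplex Conjecture (WSC) asserts that the regular simplex is optimal for every $\sigma$. Early work includes that of Balakrishnan~\cite{Bal} and of Landau and Slepian~\cite{LS}, whose bound Farber~\cite{Far} showed to be attained only in low dimension. In 2023 Pastore~\cite{Pas} presented an argument for the WSC that optimizes codewords and decision regions separately. Proofs by other methods followed in 2026. Mulgund~\cite{Mul1,Mul2} obtained the WSC from stochastic comparisons of Gaussian maxima, the equality cases were found in~\cite{Mul1} and by Su \emph{et al.}~\cite{Su}, and Jin \emph{et al.}~\cite{Jin} extended the result to radially nonincreasing noise densities. These optimality results all require $M\le n+1$.

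For $n+1<M<2n$ much less is known. The best minimum distance is $\sqrt2$~\cite{Ran}, many codebooks attain it, and none minimizes all completely monotonic pair energies~\cite{CK}. Weber~\cite{Web} studied mutually orthogonal regular simplices as candidates. Zlatanov~\cite{Zla} showed that, for fixed $n$ and $\sigma\to0$, a simplex with orthogonal antipodal pairs has the best leading error coefficient among optimal packings, but is beaten by noise-dependent codebooks that generalize the square pyramid. The former shape also occurs in work on neural collapse~\cite{Alc}, and a bipyramid competes with a pyramid in the five-point energy problem~\cite{Sch}. Thus the two shapes below are not our invention. Our contribution is their exact global optimality at finite noise levels.

Let $M=n+k$ and $r=n-k\ge1$, and let $e_1,\dots,e_n$ be an orthonormal basis.
\begin{itemize}
\item The \emph{bipyramid} consists of $\pm e_1,\dots,\pm e_{k-1}$ and a centered regular simplex of $r+2$ unit vectors orthogonal to them. For $k=1$ it is the regular simplex.
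\item For $k\ge2$, a \emph{pyramid} with heights $h,\beta>0$ consists of
\[
he_n\pm\sqrt{1-h^2}\,e_i\quad(1\le i\le k),\qquad -\beta e_n+\sqrt{1-\beta^2}\,y_j\quad(1\le j\le r),
\]
where the unit vectors $y_j$ form a centered regular simplex in the span of $e_{k+1},\dots,e_{n-1}$. If $r=1$, then $\beta=1$.
\end{itemize}

\begin{theorem}\label{thm}
For every $\varepsilon>0$ there are $n_0$ and $c_0>0$ with the following property. Let $n\ge n_0$, $1\le k\le n-1$ and $\sigma>0$, and assume that
\begin{equation}\label{range}
k\ge n^{3/4}/c_0\qquad\text{or}\qquad \sigma^{-2}\le c_0n .
\end{equation}
Put $\tau=\max\{2\ln n,1/(4\sigma^2)\}$. Call a codebook of $n+k$ unit vectors in $\mathbb R^n$ optimal if it minimizes the average error probability of maximum-likelihood decoding. Then, up to orthogonal maps and relabeling:
\begin{enumerate}
\item every optimal codebook is the bipyramid or a pyramid, and at most one pyramid is optimal;
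\item if $k\le(1-\varepsilon)n/\sqrt\tau$, the bipyramid is the only optimal codebook;
\item if $k\ge(1+\varepsilon)n/\sqrt\tau$, a pyramid is the only optimal codebook.
\end{enumerate}
\end{theorem}

A pyramid has positive inner products $h^2$. Hence, for large $n$ and $(1+\varepsilon)n/\sqrt{2\ln n}\le k<n$, there is \emph{no} noise level at which a codebook of largest minimum distance is optimal.

We do not compute $n_0$ or $c_0$, and we do not settle the case in which both conditions in~\eqref{range} fail. The WSC is not used in the proof.

\section{Proof sketch}

This section is informal. The error probability depends only on the Gram matrix $G=(\rho_{ij})$. Near its minimum it behaves like a pair energy $\sum_{i\ne j}\psi(\rho_{ij})$ with $\psi'(\rho)\approx e^{\tau\rho}$. In $\mathbb R^n$ the codewords must satisfy $k$ linear relations. One can be the vanishing of a weighted centroid, and the cheapest way to create each of the others is a nearly antipodal pair. At moderate signal-to-noise ratio (SNR) such a pair costs $2$. The pyramid buys one pair more than the bipyramid, which frees an axis. Moving along that axis saves about $2\tau k^2/n^2$, and this explains the threshold.

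Three things must be made rigorous. First, at low SNR the union bound is useless, so the pair approximation needs an a priori bound on the correlations. We get one by allowing codewords to leave $\mathbb R^n$ at a price. Second, the pair energy must be minimized with a stability estimate. We do this by testing $G$ against its own kernel. Third, the optimum is then only known to be extremely close to a candidate. We show that two distinct optima cannot be that close, so the optimum has all the symmetries of the candidate.

\section{Formal proof}

We use three standard facts. For a nonsingular Gaussian distribution function $F$, Plackett's identity $\partial F/\partial\rho_{ij}=\partial_i\partial_jF$ holds~\cite{Pla}. Consequently $F$ is nondecreasing in the correlations (Slepian~\cite{Sle}). Marginals of log-concave functions are log-concave (Pr\'ekopa~\cite{Pre}).

Put $\lambda=1/\sigma$, $L=\ln M$ and $N=M+\lambda^2$. If the theorem fails, there is a sequence of counterexamples with $n\to\infty$ and $\min\{\lambda^2/n,n^{3/4}/k\}\to0$. All statements below refer to such a sequence, and we pass to subsequences freely. We may therefore assume one of three regimes:
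\[
\text{(R1) }\lambda^2=O(L);\qquad \text{(R2) }L\ll\lambda^2\ll M;\qquad \text{(R3) }\lambda^2\ge cM,\ k\gg M^{3/4}.
\]
Positive constants $c,C$ may depend on the sequence but not on $n$. The symbols $\lesssim$ and $\tO$ hide a factor $L^{O(1)}$. We fix a large absolute constant $K$, specified in Section~\ref{s:end}, and call $O(N^{-K})$ \emph{negligible}. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. The standard normal density, distribution function and tail are $\varphi,\Phi,\bar\Phi$.

\subsection{The objective and its pair approximation}

Let $V$ have the codewords $v_i$ as columns, let $G=V^\T V=(\rho_{ij})$ and $s=\sum_iv_i$, and put $X_i=\langle v_i,x\rangle$ for a standard Gaussian vector $x$. Integrating the largest likelihood shows that the probability of correct decoding is $M^{-1}e^{-\lambda^2/2}\E e^{\lambda\max_iX_i}$. With $F_G(t)=\PP\{\max_iX_i\le t\}$, we must therefore minimize
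\[
J(G)=\frac2Z\int_{\mathbb R}e^{\lambda t}\bigl(F_G(t)-\Phi(t)^M\bigr)dt,\qquad Z=\int_{\mathbb R}e^{\lambda t}\varpi(t)\varphi(t)^2dt,
\]
over correlation matrices of rank at most $n$. Here $\varpi=1$ in (R2) and (R3). In (R1), $\varpi(t)=\Phi(t)^{M-2}1_{\{t\ge t_0\}}$, where $M\bar\Phi(t_0)=L^{20}$. Integrating over $t\ge\sqrt{2L}$ gives $Z\ge e^{\lambda^2/4}M^{-3}$.

Let $C_t(\rho)$ be the covariance of the events that two standard normals of correlation $\rho$ exceed $t$. Define
\[
\psi(\rho)=\frac1Z\int e^{\lambda t}\varpi(t)C_t(\rho)\,dt,\qquad a=\psi',\qquad E(G)=\sum_{i\ne j}\psi(\rho_{ij}).
\]
Since $C_t'(\rho)=e^{-t^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$, we have
\begin{equation}\label{a}
a(0)=1,\qquad a'/a\ge\tau/5\ \text{ on }(-1,1),\qquad a'/a\sim\tau\ \text{ for }\rho=o(1).
\end{equation}
Indeed, in (R2) and (R3), $a(\rho)=(1-\rho)^{-1/2}e^{\lambda^2\rho/4}$. In (R1), $a'/a=\E t^2/(1+\rho)^2+\rho/(1-\rho^2)$, where $t$ has density proportional to $\varpi(t)e^{\lambda t-t^2/(1+\rho)}$. Its mean is at least $\max\{t_0,\lambda(1+\rho)/2\}$, with $t_0^2\sim2L$. The density decreases at a Gaussian rate beyond $\max\{\sqrt{2L},1+\lambda(1+\rho)/2\}$. This proves~\eqref{a}, which implies
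\begin{equation}\label{breg}
\psi(\rho)-\psi(y)-a(y)(\rho-y)\ge a(y)\int_0^{|\rho-y|}(1-e^{-\tau z/5})\,dz .
\end{equation}

\subsection{Relaxing the dimension constraint}

For any $M\times M$ correlation matrix, let $\nu(G)$ be the sum of its $k$ smallest eigenvalues. Equivalently, $\nu$ is the minimum of $\sum_i\operatorname{dist}(v_i,\mathcal W)^2$ over $n$-dimensional subspaces $\mathcal W$. We minimize
\[
J_\mu=J+\mu\nu
\]
over all correlation matrices, with $\mu=\tau^2$ in (R1) and (R2). In (R3) we keep the constraint $\nu=0$. We will show that every minimizer has $\nu=0$, so that the minimizers are exactly the optimal codebooks.

In (R2) and (R3), call $G$ \emph{admissible} if $\rho_{ij}\le3L/\tau$ for $i\ne j$. In (R1), require instead
\begin{equation}\label{adm}
\max_{i\ne j}\rho_{ij}\le C\frac{\ln L}{L},\qquad \max_i\sum_j\rho_{ij}^2\lesssim1,\qquad \|G\|^2=O(L^8M).
\end{equation}

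\begin{lemma}\label{l:adm}
Every minimizer of $J_\mu$ is admissible.
\end{lemma}

\begin{lemma}\label{l:rem}
On admissible matrices, $J=E+R+O(N^{-K})$ with $R$ smooth and invariant under relabeling. In (R2) and (R3), $R=0$. In (R1), put $\|\Delta\|_*=M^{-1/4}\|\Delta\|+M^{-1/2}|\Delta\one|$ for symmetric $\Delta$ with zero diagonal. Then, for admissible $G$,
\[
|R''(G)[\Delta,\Delta']|\lesssim\|\Delta\|_*\|\Delta'\|_* .
\]
Moreover, $|R'(G)[\Delta]|\lesssim\|\Delta\|_*$ if $\|G-G_1\|=O(1)$ for a Gram matrix $G_1$ of mutually orthogonal antipodal pairs and single vectors.
\end{lemma}

The proofs in (R1) are in the Appendix. In the other regimes they are short. Slepian's inequality gives $J\le0$ at the bipyramid, hence at every minimizer. Also $F_G-\Phi^M\ge\PP\{X_i,X_j>t\}-M^2\bar\Phi^2$. Integration gives $\bar\Phi(\lambda\sqrt{(1-\rho_{ij})/2})\le M^2\bar\Phi(\lambda/\sqrt2)$, so $\tau\rho_{ij}\le2L$. For Lemma~\ref{l:rem}, Bonferroni's inequalities bound $|F_G-\Phi^M-\sum_{i<j}C_t(\rho_{ij})|$ by $M^3e^{-(3/2-o(1))t^2}$ for $t\ge0$, and it is at most $M^2$ for $t<0$. The resulting error in $J$ is $O(M^3e^{-c\lambda^2})$, which is negligible.

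\subsection{Geometry of the two candidates}\label{s:geo}

Fix a \emph{matching} of $q$ disjoint index pairs $\alpha=\{i,i'\}$. Let $A$ be their union and $B$ its complement, with codeword sums $s_A,s_B$. Put $\rho_\alpha=\rho_{ii'}$ and $u_\alpha=(v_i+v_{i'})/2$, so that $1+\rho_\alpha=2|u_\alpha|^2$.

For a candidate $G'$ with this matching, put $\Delta=G-G'$, and let $\Delta^\circ$ be $\Delta$ with its matched entries set to zero. Let $\cB$ be the sum of the left side of~\eqref{breg}, with $\rho=\rho_{ij}$ and $y=G'_{ij}$, over ordered unmatched pairs $i\neq j$. Put
\[
\cD=2\sum_\alpha|u_\alpha-u|^2,
\]
where $u=0$ for the bipyramid and $u=s_A/2k$ for a pyramid. Gradients are written as matrices with one entry for each ordered pair.

\subsubsection*{The bipyramid}
Here $q=k-1$, and its Gram matrix $\Gb$ satisfies
\begin{equation}\label{linb}
\langle\nabla E(\Gb),\Delta\rangle=|s|^2-\bigl(1-a(-\tfrac1{r+1})\bigr)|s_B|^2-2(1-a(-1))\cD .
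\end{equation}

\subsubsection*{The pyramid}
Here $q=k$. We use this candidate only when $k\tau\ge cM$, so $k\to\infty$. For a $2\times2$ matrix $H\succeq0$ with diagonal at most $1$, let $G(H)$ have unit diagonal and the following entries: $2H_{11}-1$ on the matching, $H_{11}$ elsewhere in $A$, $H_{12}$ between $A$ and $B$, and $\rho_B=(rH_{22}-1)/(r-1)$ in $B$. If $r=1$, impose $H_{22}=1$ and put $\rho_B=0$. Pyramids correspond to $H=(h,-\beta)^\T(h,-\beta)$.

Minimize the convex function $E(G(H))$. Its gradient $\Gamma$ has entries
\[
\Gamma_{11}=4k^2\bar a,\quad\Gamma_{12}=2kr\,a(H_{12}),\quad\Gamma_{22}=r^2a(\rho_B),\qquad \bar a=\tfrac{k-1}k\,a(H_{11})+\tfrac1k\,a(2H_{11}-1).
\]
For $r=1$, $\Gamma_{22}$ is instead a free multiplier. The upper constraints are inactive because $a(1)=\infty$. At the minimum, therefore, $\Gamma\succeq0$ and $\Gamma H=0$. For $r\ge2$, $H=0$ would give $\det\Gamma<0$. Since $\Gamma_{12}>0$, both matrices have rank one, and the minimizer is a pyramid $G^0$ with
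\begin{equation}\label{kkt}
2k\bar a\,h=r\,a(-h\beta)\,\beta,\qquad \bar a\,a(\rho_B)=a(-h\beta)^2\quad(\text{the latter for }r\ge2).
\end{equation}
Write $\Gamma=(2kw_A,rw_B)^\T(2kw_A,rw_B)$, and let $w\in\mathbb R^M$ equal $w_A$ on $A$ and $w_B$ on $B$. Then $G^0w=0$.

If $H_G$ is the Gram matrix of $s_A/2k$ and $s_B/r$, then $G$ and $G(H_G)$ have the same block sums, and their sums over the matching differ by $2\cD$. Hence
\begin{equation}\label{linp}
\langle\nabla E(G^0),\Delta\rangle=|Vw|^2-2\bigl(a(h^2)-a(2h^2-1)\bigr)\cD .
\end{equation}
For both candidates,
\begin{equation}\label{norm}
\|\Delta\|^2\le C(\|\Delta^\circ\|^2+\cD).
\end{equation}
This is immediate for the bipyramid. For a pyramid, compare $|u_\alpha|^2-h^2$ with $\langle u_\alpha,u_{\alpha'}\rangle-h^2$, where $\alpha'$ follows $\alpha$ cyclically. The latter is an average of four entries of $\Delta^\circ$.

\subsubsection*{Sizes in (R1) and (R2)}
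We have $1-1/k\le\bar a/a(h^2)\le1$. Thus~\eqref{a} and~\eqref{kkt} give $\rho_B\le C/(k\tau)=O(1/M)$, and so $\beta^2=O(1/r)$. If $r\le M/2$, the first equation in~\eqref{kkt} gives $h^2+h\beta=O(1/M)$, and the second then gives $\rho_B\ge-C/M$. If $r>M/2$, then $\rho_B\ge-3/M$, and the second equation gives $h^2+h\beta=O(1/M)$. So all unmatched entries of $G^0$ are $O(1/M)$.

Linearizing~\eqref{kkt} now gives $2kh\sim r\beta$ and $1-o(1)\le r(h+\beta)^2\le1+o(1)+Cr/(k\tau)$. Therefore
\begin{equation}\label{size}
r\beta^2\ge c(k/M)^2,\qquad 2kh^2+r\beta^2=(1+o(1))\,2k/M+O(1/\tau).
\end{equation}
Suppose that $k=o(M)$. Since $\Gamma H=0$, Taylor's formula gives
\[
E(G(0))-E(G^0)=(\tfrac12+o(1))\,\tau(2kh^2+r\beta^2)^2+o(1).
\]
Moreover, $\psi(-1)=o(1)$, and $r(r-1)\psi(-1/(r-1))$ has derivative $-1+o(1)$ in $r$. So $E(G(0))-E(\Gb)=2+o(1)$, and
\begin{equation}\label{thr}
E(G^0)-E(\Gb)=2-(2+o(1))\,\tau k^2/n^2+o(1).
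\end{equation}

\subsubsection*{Accounting for $R$}
In (R2) and (R3) put $\Gp=G^0$. In (R1), let $\Gp$ minimize $E+R$ among the $G(H)$ with $E(G(H))\le E(G^0)+M^{-1/5}$. On this set $\cD=0$, so~\eqref{breg}, \eqref{linp} and~\eqref{norm} give $\|\Delta\|^2+|Vw|^2=O(M^{-1/5})$. The entries of $w$ are $1+\tO(1/M)$, and
\begin{equation}\label{row}
\Delta\one=Gw+\Delta(\one-w).
\end{equation}
By Lemma~\ref{l:rem}, $R$ varies by only $\tO(M^{-1/4})$ on the set. So the energy constraint is inactive at $\Gp$, and the argument for $G^0$ applies again.

Thus $\Gp$ is a pyramid within $O(M^{-1/10})$ of $G^0$. Identity~\eqref{linp} holds for $E+R$ at $\Gp$, with coefficient $2+o(1)$ for $\cD$ and with a new null vector $w$ whose entries are $1+\tO(M^{-1/10})$. Finally, $\|\Gp-\Gb\|_*\lesssim M^{-1/10}$ for nested matchings. Hence, in (R1) as well as (R2), the right side of~\eqref{thr} also equals $J(\Gp)-J(\Gb)$.

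Let $\mathcal G$ consist of all relabelings of the following matrices. In (R3), or if $k\ge cM$, take $\Gp$ alone. If $k\tau=o(M)$, take $\Gb$ alone. In the remaining case take both. The next two subsections prove the following estimate.

\begin{proposition}\label{p:stab}
If $G$ is admissible and $J_\mu(G)\le\min J_\mu+N^{-4}$, then some $G'\in\mathcal G$ satisfies
\[
J_\mu(G)\ge J(G')+N^{-2}\bigl(\|G-G'\|^2+\nu(G)\bigr)-O(N^{-K}).
\]
\end{proposition}

\subsection{Stability at low and moderate SNR}

Assume (R1) or (R2). The pairs with $\rho_{ij}\le-3/4$ are disjoint, since two sharing an index would force a correlation of at least $1/8$. Choose a matching that either contains all these pairs or consists only of such pairs.

Unmatched entries of the candidates are $o(1/\tau)$. Write $\Delta^\circ=\Delta_1+\Delta_2$, where $\Delta_1$ holds the entries of modulus above $1000/\tau$. By~\eqref{breg},
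\begin{equation}\label{split}
\|\Delta_1\|_1\le1.01\,\cB,\qquad\|\Delta_2\|^2\le C\cB/\tau .
\end{equation}
In view of~\eqref{linb} and~\eqref{linp}, we need to bound $2\cD$ by a fraction of $\cB$.

\begin{lemma}\label{l:match}
Let $P$ be an orthogonal projection of rank $q$, and put $p_\alpha=2P_{ii'}$. If $\gamma\ge0$ and
\begin{equation}\label{test}
\cD\le\gamma+\sum_\alpha(\rho_\alpha+o(1))(1-p_\alpha)-\langle\Delta^\circ,P\rangle ,
\end{equation}
then $\cD\le0.485\,\cB+2\gamma$.
\end{lemma}

\begin{IEEEproof}
We have $|P_{ij}|\le1/2$ for $i\ne j$. The squares of the unmatched off-diagonal entries of $P$ sum to at most $q-\sum p_\alpha^2\le2\sum(1-p_\alpha)$. Hence $|\langle\Delta_2,P\rangle|=o(\cB+\sum(1-p_\alpha))$.

Suppose that all $\rho_\alpha\le-3/4$. Using $|P_{ij}|\le0.45+0.2P_{ij}^2$, we get $|\langle\Delta_1,P\rangle|\le0.46\,\cB+0.41\sum(1-p_\alpha)$, and the claim follows.

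Otherwise, all entries of $\Delta^\circ$ have modulus at most $0.76$. The pairs with $|P_{ij}|>0.4$ are disjoint, because $\sum_{j\ne i}P_{ij}^2\le1/4$. They satisfy $|P_{ij}|-0.4\le0.2|P_{ij}|\le0.1(P_{ii}+P_{jj})$. Since $\tr P=q$,
\[
|\langle\Delta_1,P\rangle|\le0.404\,\cB+0.152\sum_\alpha\chi_\alpha,
\]
where $\chi_\alpha=1-p_\alpha$ if $p_\alpha>0.8$, and $\chi_\alpha=1$ otherwise. Admissibility gives $\rho_\alpha\le o(1)$ and $|u|=o(1)$. For either value of $\chi_\alpha$,
\[
(\rho_\alpha+o(1))(1-p_\alpha)+0.152\chi_\alpha\le(0.2\rho_\alpha+0.155)_+\le0.32\,|u_\alpha-u|^2 .
\]
Thus $\cD\le\gamma+0.405\,\cB+0.16\,\cD$.
\end{IEEEproof}

\subsubsection*{Testing the pyramid}
Let $k\tau\ge cM$. Take a projection $P_0$ of rank $k-1$ with $P_0\one_A=0$, and set $P=P_0+\one_A\one_A^\T/2k$. The block form of $\Gp$ gives
\begin{align*}
\langle\Gp,P_0\rangle&=(1-h^2)\Bigl(\tr P_{AA}-\sum p_\alpha\Bigr)+(1-\rho_B)\tr P_{BB}+\rho_B|P_0\one_B|^2,\\
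\langle\Delta,P_0\rangle&=\cD-\sum(1+\rho_\alpha-2h^2)(1-p_\alpha)+\langle\Delta^\circ,P\rangle .
\end{align*}
The quantities $\tr P_{AA}-\sum p_\alpha$ and $\tr P_{BB}$ are nonnegative, with sum $\sum(1-p_\alpha)$. So~\eqref{test} holds with $\gamma=\langle G,P_0\rangle+\rho_-|P_0\one_B|^2$, where $\rho_-=\max\{-\rho_B,0\}$. Choosing $P_0$ within the span of the lowest $k$ eigenvectors of $G$ gives
\begin{equation}\label{g1}
\gamma\le\nu+r\rho_-,\qquad\text{where } r\rho_-\le2\ \text{ and }\ \rho_-=o(1/\tau).
\end{equation}
Let $e=\one_S/\sqrt{|S|}$, where $S\in\{A,B\}$ is chosen to maximize $\xi=e^\T Ge$. There are three cases.

\emph{(a) $\xi\min\{\tau,k\}\to\infty$.} If $\nu>\xi/2$, then~\eqref{g1} gives $\gamma=O(\tau\nu)$. Otherwise, let $\Pi$ project onto $\{\one_A,\one_B\}^\perp$, and let $\tilde v_i$ be the columns of $V\Pi$. The least $\gamma$ with $P_0\preceq\Pi$ is the minimum of $\sum\operatorname{dist}(\tilde v_i,\mathcal W')^2$ over $(n-1)$-dimensional $\mathcal W'$. Take $\mathcal W'=\mathcal W\cap(Ve)^\perp$, where $\mathcal W$ attains $\nu$. Since $\operatorname{dist}(Ve,\mathcal W)^2\le\nu\le\xi/2$ and $\Pi Ge=\Pi\Delta e$,
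\[
\gamma\le C\nu+\frac C\xi|\Pi\Delta e|^2\le C\nu+\frac C\xi\Bigl(\frac{\cB}\tau+\frac{\cD}k+\frac{\cB^2}{|S|}\Bigr).
\]
Now $\min\{r\rho_-,\cB^2/(\xi|S|)\}\le\cB\sqrt{r\rho_-/(\xi|S|)}=o(\cB)$ for either $S$. The better of the two choices of $P_0$ therefore gives $\gamma=O(\tau\nu)+o(\cB+\cD)$.

\emph{(b) $\xi=O(1/\tau+1/k)$ and $k\ge cM$.} Then $\one_B^\T G\one_B/r=o(1)$, whereas $r\beta^2\ge c$ by~\eqref{size}. By~\eqref{split}, $\cB\ge c\min\{r,\tau\}$. So~\eqref{g1} gives $\gamma\le\nu+o(\cB)$.

\emph{(c) $\xi=O(1/\tau+1/k)$ and $k=o(M)$.} Delete one matched pair, choosing one with $\rho_\alpha>-3/4$ if possible, and switch to the bipyramid. For the new matching, $\tau|s_A|^2/M=o(1)$.

\subsubsection*{Testing the bipyramid}
We use it in case (c) and when $k\tau=o(M)$. Take $P$ of rank $k-1$, within the span of the lowest $k$ eigenvectors of $G$, with $P\one_B=0$. Then
\[
\nu\ge\langle G,P\rangle=\cD-\sum\rho_\alpha(1-p_\alpha)+\frac{\tr P_{BB}}{r+1}+\langle\Delta^\circ,P\rangle,
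\]
so~\eqref{test} holds with $\gamma=\nu$.

The term with $s_B$ in~\eqref{linb} has modulus at most $C\tau(|s|^2+|s_A|^2)/M$. We claim that $\tau|s_A|^2/M=o(\cB)+O(\tau\nu)$. If $k\tau=o(M)$, this follows from $|s_A|^2\le2k\cD$. In case (c) it is clear unless $\cB+\nu\to0$. In that event $\|\Delta\|\to0$, so all but $k$ eigenvalues of $G$ exceed $1/2$. With $e=\one_A/\sqrt{|A|}$ we have $\Gb e=0$, and hence
\[
|s_A|^2/|A|\le\nu+2|\Delta e|^2\le\nu+C\cB/\tau+C(\cB+\nu)^2/k .
\]
This proves the claim.

In (R1) we must also bound $R'(\Gb)[\Delta]$. By invariance we may replace $\Delta$ by its average $\bar\Delta$ over the permutations preserving the matching. We have $|s_A|^2\le|A|\cD$ and $|s_B|^2\le C|B|(\cD+|s|^2)$. Computing the block averages gives $\|\bar\Delta\|+|\bar\Delta\one|\le C(\cD+|s|^2)$. So this term is $o(\cD+|s|^2)$.

\subsubsection*{Conclusion}
Put $w=\one$ for the bipyramid. In all cases $\cD\le0.49\,\cB+O(\tau\nu)$. In (R1), \eqref{adm} and~\eqref{row} give $\|\Delta\|_*\lesssim M^{-1/10}(\|\Delta\|+|Vw|)$, so the second-order Taylor remainder of $R$ is $o(\cB+\cD+|Vw|^2)$. The matched entries contribute nonnegatively to the remainder of $E$. Therefore
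\[
(E+R)(G)-(E+R)(G')\ge0.01\,\cB+\tfrac12|Vw|^2-O(\tau\nu).
\]
Adding $\tau^2\nu$ and using~\eqref{norm} proves Proposition~\ref{p:stab} in (R1) and (R2).

\subsection{Stability at high SNR}

In (R3) the weights $w_A,w_B$ differ substantially, and the preceding argument fails. We first locate $G$ by a lower bound with adapted weights. Recall that now $v_i\in\mathbb R^n$.

\subsubsection*{An exponential model}
Put $\phi(\rho)=\bar\Phi(\lambda\sqrt{(1-\rho)/2})/\bar\Phi(\lambda/\sqrt2)$. In this subsection let $\tau=\phi'(0)=\lambda^2/4+O(1)$, so that $\psi=(\phi-1)/\tau$. The classical formula $\bar\Phi(z)=\pi^{-1}\int_0^\infty e^{-z^2(1+y^2)/2}(1+y^2)^{-1}dy$, $z\ge0$, shows that $\ln\phi$ is convex, with bounded second derivative on $[-1/2,1/2]$. So $\phi(\rho)\ge e^{\tau\rho}$ everywhere, and $\phi(\rho)\le e^{\tau\rho}(1+C\rho^2)$ on that interval.

Let $\Ge$ minimize, among the $G(H)$, the sum of $e^{\tau\rho_{ij}}$ over ordered unmatched pairs. As in Section~\ref{s:geo}, it is a pyramid. Put $\vartheta=e^{-\ell}=w_B/w_A$, normalize its null vector to $w=\one_A+\vartheta\one_B$, and let $S=2k+r\vartheta$. By the analogue of~\eqref{kkt}, there is a $\zeta$ such that $e^{\tau\rho_{ij}-\zeta}$ equals $k/(k-1)$, $\vartheta$, $\vartheta^2$ on the unmatched $AA$, $AB$, $BB$ entries. Here $-1\le\zeta\le\min\{\ell,2L\}$. Subtracting an $A$-row of $\Ge w=0$ from a $B$-row gives
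\begin{equation}\label{tp}
\vartheta\tau'=S\ell+2k\ln\tfrac k{k-1},\qquad \tau'=\tau-\zeta+2\ell .
\end{equation}
As $\tau\ge cM$, this implies $\ell\ge c$ and $\tau\vartheta\sim S\ell$. From $2kh=r\vartheta\beta$ and $\tau h(h+\beta)\sim\ell$ we get $r\beta^2\sim(2k/S)^2$.

Let $E^{\mathrm e}$ be the sum of $e^{\tau\rho_{ij}-\zeta}$ over the unmatched entries of $\Ge$. Those entries are $O(\ell/\tau)$, so $e^{-\zeta}\sum_{i\ne j}\phi(\Ge_{ij})\le E^{\mathrm e}+C\vartheta^2$. Consequently, the matrix $G$ of Proposition~\ref{p:stab} satisfies
\begin{equation}\label{near}
\sum_{i\ne j}e^{\tau\rho_{ij}-\zeta}\le E^{\mathrm e}+C\vartheta^2 .
\end{equation}
So does $\Gp$. Expanding at the minimizer $\Ge$, where every unmatched term is at least $\vartheta^2$, gives $\|(\Gp-\Ge)^\circ\|=O(1/\tau)$.

\subsubsection*{Adapted weights}
For $\pi\ge0$ put $\omega=\pi+\vartheta(1-\pi)_+$ and $\tw=\omega+\vartheta(1-\vartheta)(1-\pi)_+$. Then $\omega\le\tw\le2\omega$ and $\omega^2-\pi\tw=\vartheta^2(1-\pi)_+$.

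The codewords have at least $k-1$ independent affine dependencies. So there are vectors $g_i$ spanning $\mathbb R^{k-1}$ with $\sum g_i=0$ and $\sum v_ig_i^\T=0$. By a variant of Lewis's change of density~\cite{Lew}, we may arrange that
\begin{equation}\label{lewis}
\sum_i g_ig_i^\T/\tw_i=\kappa I,\qquad\kappa=\frac{2k}{k-1},\qquad\text{where }\pi_i\text{ is defined by }|g_i|^2=\pi_i\tw_i .
\end{equation}
Indeed, define $\Theta$ by $\Theta(0)=0$ and $\Theta'(\pi\tw)=1/\tw$. It grows like a square root, so $\kappa\ln\det Q-\sum\Theta(g_i^\T Qg_i)$ has a maximizer $Q\succ0$. Replace $g_i$ by $Q^{1/2}g_i$.

Put $T_{ij}=\langle g_i,g_j\rangle=\omega_i\omega_j\gamma_{ij}$. Then $(\gamma_{ij})$ is a Gram matrix of vectors in the unit ball, and
\begin{equation}\label{rowT}
\sum_i\pi_i=2k,\qquad \sum_jT_{ij}^2/\tw_j=\kappa T_{ii},\qquad \pi_i\le\kappa .
\end{equation}
Let $W_{ij}=\omega_i\omega_j-T_{ij}\ge0$. For $i\ne j$ define the nonnegative defects
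\[
\cE_{ij}=e^{\tau\rho_{ij}-\zeta}-W_{ij}(1+\tau\rho_{ij}-\zeta-\ln W_{ij}),
\]
with row sums $\cE_i$ and total $\cE$. Further put
\[
\Sigma_+=\sum_i(\pi_i-1)_+,\quad\Sigma_-=\sum_{\pi_i\le1}\pi_i\ln\frac1{\omega_i},\quad\Sigma=\frac{\cE}S+\Sigma_++\Sigma_-,\quad\cA=\{i:\pi_i>0.99\}.
\]
Note that $\Sigma_-\ge c\sum\pi_i(1-\pi_i)_+$. We will show that $\Sigma=o(\vartheta)$.

\subsubsection*{The lower bound}
Let $\Xi(\gamma)=(1-\gamma)\ln(1-\gamma)+\gamma$, which is at most $\gamma^2$, and let $S'=\sum\omega_i=S+\vartheta\Sigma_+$. Since $T\one=0$ and $TG=0$, the left side of~\eqref{near} equals
\begin{equation}\label{dual}
\cE+\tau|V\omega|^2+(1-\zeta)S'^2-2S'\sum_i\omega_i\ln\omega_i-\sum_{i,j}\omega_i\omega_j\Xi(\gamma_{ij})-\sum_iW_{ii}(1+\tau-\zeta-\ln W_{ii}).
\end{equation}
For $\Ge$ take $\pi=\one_A$, with $\gamma_{ij}=1$ inside each pair, $\gamma_{ij}=-1/(k-1)$ between pairs, and $\gamma_{ij}=0$ otherwise. The last four terms then add up to $E^{\mathrm e}$. We compare each of these terms with its value at $\Ge$.

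The first decreases by $O(S\Sigma_+)$ at most, because $\ell\vartheta\le1$. For the second, if $\pi\le1$, then
\[
-\omega\ln\omega-(1-\pi)\vartheta\ell\ge c\,\pi\ln(1/\omega).
\]
This follows from strong concavity in $\pi$ when $\omega\ge e^{-2}$, and by integrating the derivative from $\vartheta$ to $\omega$ otherwise. So the second term gains at least $cS\Sigma_--CS\Sigma_+$. For the fourth, use $W_{ii}=\vartheta^2(1-\pi_i)_+$, $\sum(1-\pi_i)_+=r+\Sigma_+$ and $\tau\vartheta^2=O(S)$, together with $-y\ln y\le4Ly(1-y)+1/M$ on $[0,1]$. It loses at most $C(S\Sigma_++L\Sigma_-+\vartheta^2)$.

In the third term, pairs with an index outside $\cA$ contribute $O(\Sigma_-)$ by~\eqref{rowT}. On $\cA\times\cA$ we use Hermite interpolation as in~\cite{CK}. The quadratic $q_0+q_1\gamma+q_2\gamma^2$ that is tangent to $\Xi$ at $-1/(k-1)$ and equal to it at $1$ majorizes $\Xi$, since $\Xi'''>0$. Its coefficients are $O(k^{-2})$, $O(k^{-1})$ and $1+o(1)$. The corresponding moments satisfy
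\[
\sum_{\cA}\omega_i=2k+O(\Sigma_++\Sigma_-),\quad\Bigl|\sum_{\cA}g_i\Bigr|^2=\Bigl|\sum_{\cA^c}g_i\Bigr|^2\le CS\Sigma_-,\quad\sum_{\cA\times\cA}\frac{T_{ij}^2}{\omega_i\omega_j}\le2k\kappa+C\Sigma_- .
\]
At $\Ge$ they equal $2k$, $0$ and $2k\kappa$, and the majorant is exact. So this term loses only $o(S)(\Sigma_++\Sigma_-)$. With~\eqref{near} we obtain
\begin{equation}\label{S1}
\Sigma\le C\Sigma_++o(\vartheta).
\end{equation}

\subsubsection*{Bounding $\Sigma_+$}
Put $x_{ij}=\tau\rho_{ij}-\zeta-\ln(\omega_i\omega_j)$ and $b_{ij}=\cE_{ij}/(\omega_i\omega_j)$. The definition of $\cE_{ij}$ gives
\begin{equation}\label{xb}
|x_{ij}|\le C\bigl(|\gamma_{ij}|+\sqrt{b_{ij}}+b_{ij}\bigr)\qquad\text{if }i\ne j,\ \gamma_{ij}\le0.99 .
\end{equation}
For $i\in\cA$ and $1/L\le\eta\le0.99$ we claim that
\begin{equation}\label{link}
T_{ii}\le-\!\!\sum_{j\ne i:\,\gamma_{ij}>\eta}\!\!\rho_{ij}T_{ij}+C\eta\frac{\cE_i}\tau+M^{-1/3}\le\Bigl(\sum_{j\ne i:\,\gamma_{ij}>\eta}T_{ij}^2\Bigr)^{1/2}+C\eta\frac{\cE_i}\tau+2M^{-1/3}.
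\end{equation}
Start from $T_{ii}=-\sum_{j\ne i}\rho_{ij}T_{ij}$, and note that $\sum_j\omega_j\gamma_{ij}^2\le C$. By~\eqref{xb} and Cauchy--Schwarz, the terms with $|\gamma_{ij}|\le\eta$ contribute at most $C(\eta\cE_i+L\sqrt M)/\tau$. The other terms have $\sum|T_{ij}|\le CL$. As all correlations are at most $CL/M$, the terms with $\gamma_{ij}<-\eta$ contribute at most $CL^2/M$. For the same reason, $|\sum T_{ij}v_j|^2\le\sum T_{ij}^2+CL^3/M$ for the sums over $\gamma_{ij}>\eta$. This proves~\eqref{link}.

For each $i$ with $\pi_i>1$, so that $T_{ii}=\pi_i^2$, we will establish
\begin{equation}\label{target}
\pi_i+\pi_i^2\le2+\sum_{j\ne i}\frac{T_{ij}^2}{\tw_i\tw_j}(\pi_j-1)_++\epsilon_i,\qquad\text{with}\quad\sum_i\epsilon_i=o(\Sigma+\vartheta).
\end{equation}
Since $\sum_{i\ne j}T_{ij}^2/(\tw_i\tw_j)=\pi_j(\kappa-\pi_j)\le\kappa^2/4$, summing~\eqref{target} gives $(3-\kappa^2/4)\Sigma_+=o(\Sigma+\vartheta)$. Then~\eqref{S1} yields $\Sigma=o(\vartheta)$. In each case below, \eqref{target} is obtained by dividing the row identity in~\eqref{rowT} by $T_{ii}$ and using $1/\tw_j\ge1-(\pi_j-1)_+/\tw_j$.

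Call $i$ exceptional if $\cE_i/\tau+\sum_{j\notin\cA}T_{ij}^2\ge L^{-1/2}$. There are $O(\sqrt L\,\Sigma)$ such indices. For them, \eqref{link} with $\eta=1/L$ allows $\epsilon_i=C(1+\cE_i/\tau)/L$, with total $o(\Sigma)$.

By~\eqref{rowT}, each $i\in\cA$ has at most one \emph{partner} $i'\in\cA\setminus\{i\}$ with $\gamma_{ii'}>0.99$. If $i$ is not exceptional, \eqref{link} with $\eta=0.99$ shows that a partner exists and that $T_{ii'}\ge T_{ii}-CL^{-1/4}$. Put $m_i=\sum_{j\ne i,i'}T_{ij}^2/\tw_j$. If $m_i\ge L^{-1/5}$, we can take $\epsilon_i=0$.

It remains to treat $m_i<L^{-1/5}$. From $GT=0$,
\[
(1-\rho_{ii'})(T_{ii}-T_{ii'})=\sum_{j\ne i,i'}T_{ij}(\rho_{i'j}-\rho_{ij}).
\]
An index $j$ with $|\gamma_{ij}|>1/2$ has $\omega_j\le Cm_i=o(1)$ and $|T_{ij}|\le CT_{ij}^2/\tw_j$. Summed over $i$, such terms contribute at most $C\sum\pi_j$ over these $j$, which is $o(\Sigma_-)$. For the other $j$, \eqref{xb} applies to both $ij$ and $i'j$, and $|\gamma_{ij}|\le C\sqrt{m_i/\vartheta}$. Their contribution is at most
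\[
\frac{C\sqrt{m_i}}\tau\Bigl(1+\frac{\cE_i+\cE_{i'}}{\sqrt\vartheta}+\sqrt S\,\Bigl|\ln\frac{\omega_i}{\omega_{i'}}\Bigr|\Bigr).
\]
Since $k\le S\le C\tau\vartheta$, the differences $d_i=|T_{ii}-T_{ii'}|$ sum to $o(\Sigma+\vartheta)$. The crude choice $\epsilon_i=Cd_i+\kappa-2$ adds only $O(1)$ to the total error. By the summation above, this already shows that $\Sigma=O(1)$.

To remove the term $\kappa-2$, let $\cF=\{j:\gamma_{jj}\le1/4\}$ and $g_\cF=\sum_{\cF}g_j$. On $\cF$ we have $\pi_j\le\vartheta/3$, and off $\cF$ we have $\omega_j\le8\pi_j$. Hence $|\cF|\le r+O(1)$, and the $\tw_j$ outside $\cF\cup\{i,i'\}$ sum to at most $2k-2+C\Sigma$. For those $j$ use $T_{ij}^2/\tw_j\ge-2T_{ij}/(k-1)-\tw_j/(k-1)^2$. With $T\one=0$ and $T_{ii}\ge1$ this gives
\[
m_i\ge(\kappa-2)T_{ii}-C\bigl(d_i+|\langle g_i,g_\cF\rangle|/k+\Sigma/k^2\bigr).
\]
The total error is therefore $o(\Sigma+\vartheta)+C|g_\cF|/\sqrt k$.Finally, sum the relations $\sum_l\tau\rho_{jl}g_l=0$ over $j\in\cF$. We have $\sum g_l=0$, $\sum_l g_l\ln\omega_l=-\ell g_\cF+O(\Sigma)$ and $\sum_{\cF}x_{jj}g_j=\tau'g_\cF+O(\Sigma)$. So
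\[
(\tau'-\ell|\cF|)\,g_\cF=O(M\Sigma)-\sum_{j\in\cF}\sum_{l\ne j}x_{jl}g_l .
\]
By~\eqref{tp}, the coefficient on the left is at least $ck/\vartheta$. Split $x_{jl}$ according to~\eqref{xb}. For the first two parts use $|\sum y_lg_l|^2\le\kappa\sum\tw_ly_l^2$, and for the third use $|g_l|\le\omega_l$. The double sum is then $O(\sqrt{MS\Sigma/\vartheta}+S\Sigma/\vartheta)$. Thus $|g_\cF|/\sqrt k\le CMk^{-3/2}(\Sigma+\sqrt{\vartheta\Sigma})=o(\Sigma+\vartheta)$, which completes~\eqref{target}.

\subsubsection*{Conclusion}
From $\Sigma=o(\vartheta)$ we get $\sum_{\cA}|\pi_i-1|+\sum_{\cA^c}\pi_i=o(\vartheta)$, so $|\cA|=2k$. By~\eqref{link}, every $i\in\cA$ has a partner, and $\rho_{ii'}=-1+o(1)$. Use this matching and put $\Delta=G-\Gp$. Now~\eqref{xb} applies to all unmatched entries. Write $\Delta^\circ=\Delta_1+\Delta_2$, where $\Delta_1$ holds the entries above a sufficiently large multiple of $1/\tau$ in modulus. Since $\cE=o(\tau\vartheta^2)$, $\sum\gamma_{ij}^2=O(k)$ and $\sum|\ln(\omega_i/w_i)|=o(1)$, we find
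\[
\|\Delta_2\|^2=O(1/\tau),\qquad\|\Delta_1\|_1=o(1),\qquad\|\Delta_1^A\|_1=o(\vartheta),
\]
where the superscript $A$ selects the rows in $A$.

The vectors $(v_i-v_{i'})/2$ and $v_j-s_B/r$, $j\in B$, thus span a subspace of dimension $k+r-1=n-1$, on which their frame operator is $I+o(1)$. Let $y=s_B/\sqrt r$. As $r\beta^2\ge c(k/M)^2\gg M^{-1/2}$ and $r\beta^2\ge c/r$, we have $|y|^2\sim r\beta^2$, and $y$ is almost orthogonal to that subspace. Together these vectors span $\mathbb R^n$. Testing each $u_\alpha-u$ against them gives
\[
\cD\le C\bigl(\|\Delta_1^A\|_1^2+\|\Delta_2^A\|^2/(r\beta^2)\bigr).
\]
By~\eqref{breg}, $\cB'=\cB/a(h^2)\ge c\sum w_iw_j\min\{|\Delta^\circ_{ij}|,\tau(\Delta^\circ_{ij})^2\}$. So $\|\Delta_1^A\|_1\le C\cB'/\vartheta$ and $\|\Delta_2^A\|^2\le C\cB'/(\tau\vartheta)$. Since $\tau\vartheta r\beta^2\ge ck^3/M^2\to\infty$, we get $\cD=o(\cB')$. Now~\eqref{linp} and~\eqref{norm} give $E(G)-E(\Gp)\ge c\vartheta^2\|\Delta\|^2$. As $\vartheta\ge ck/\tau$, Proposition~\ref{p:stab} follows.

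\subsection{Completing the proof: from proximity to symmetry}\label{s:end}

We need a crude smoothness bound. Along a path of admissible codebooks whose first three derivatives are bounded, $J''$ is Lipschitz with constant $N^{C_0}$, where $C_0$ is absolute. To see this, let $f_{ij}$ be the density of $X_i-X_j$ at zero. Differentiating twice, and using that $\E e^{\lambda X_i}$ is constant, gives
\begin{align*}
\tfrac Z2J''={}&\sum_i\E\bigl[(\ddot X_i+\lambda\dot X_i^2)e^{\lambda X_i};\,X_i<\max_lX_l\bigr]\\
&-\sum_{i<j}f_{ij}\,\E\bigl[(\dot X_i-\dot X_j)^2e^{\lambda X_i};\,X_i=\max_lX_l\bigm|X_i=X_j\bigr].
\end{align*}
The rate of change of these terms is bounded by $O(M^3)$ Gaussian integrals of $e^{\lambda X_i}$ times polynomials of bounded degree. Their domains are $\{X_j\ge X_i\}$, $\{X_i=X_j\}$ and $\{X_i=X_j=X_l\}$. The densities involved are bounded, since three unit vectors at mutual distance at least $1$ span a triangle of area at least $1/4$. On each domain $X_i\le(X_i+X_j)/2$. So each integral is at most $N^{O(1)}e^{\lambda^2(1+\rho_{ij})/4}\le N^{O(1)}Z$, as claimed.

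Represent codebooks in $\mathbb R^n\times\mathbb R^k$, let $V^\perp$ denote the last $k$ rows, and put $\tilde J(V)=J(V^\T V)+\mu\|V^\perp\|^2$. In (R3) take $V^\perp=0$. Then $\min\tilde J=\min J_\mu$, and every minimizer of $J_\mu$ is represented by a minimizer of $\tilde J$. Since $\|V^\perp\|^2\ge\nu$, Proposition~\ref{p:stab} also holds for $\tilde J$, with $\|V^\perp\|^2$ in place of $\nu$. At a minimizer, $(G,V^\perp)$ is thus within $O(N^{1-K/2})$ of $(G',0)$ for some $G'\in\mathcal G$. Distinct members of $\mathcal G$ are at least $1/2$ apart.

We claim that there are no minimizers $V_0,V_1$ with
\begin{equation}\label{two}
0<d=\|V_1-V_0\|\le N^{-K/3},\qquad \|G_1-G_0\|+\|V_1^\perp-V_0^\perp\|\ge d/N^2 ,
\end{equation}
where $G_j=V_j^\T V_j$. Otherwise, normalize the columns of $V_0+y(V_1-V_0)/d$, and let $f(y)$ be the value of $\tilde J-\min\tilde J$ there. Then $f(0)=f'(0)=f(d)=0$, so $f''$ vanishes somewhere in $(0,d)$. At $y=N^{-K/4}$ we therefore have $f(y)\le N^{C_0+3}y^3$. On the other hand, the second derivative of $(G,V^\perp)$ along the path is $O(M)$. By~\eqref{two}, this pair has moved by at least $y/(2N^2)$. Proposition~\ref{p:stab} gives $f(y)\ge cN^{-6}y^2$. This is a contradiction for $K=4(C_0+10)$.

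Apply the claim first to a minimizer and its image under $V^\perp\mapsto-V^\perp$. It shows that $V^\perp=0$, so the relaxation is exact.

Next, let $G_0,G_1$ be minimizers near the same $G'$. Their nonzero eigenvalues are at least $cM^{-2}$. By polar decomposition, choose $V_0,V_1\in\mathbb R^{n\times M}$ with $V_0V_1^\T$ symmetric and positive semidefinite. We use the Procrustes estimate, as in~\cite{Tu}. With $U=V_0+V_1$ and $Y=V_1-V_0$, the matrix $YU^\T$ is symmetric and $UU^\T\succeq cM^{-2}I$. Hence
\[
4\|G_1-G_0\|^2=\|U^\T Y+Y^\T U\|^2\ge2\|U^\T Y\|^2\ge cM^{-2}\|Y\|^2 .
\]
The claim forces $G_0=G_1$.

A minimizer $G$ near $G'$ is therefore invariant under all permutations preserving the matching. Such a matrix acts as a scalar on each of three spaces: the differences within pairs, the pair-constant vectors on $A$ with sum zero, and the vectors on $B$ with sum zero. It also preserves the span of $\one_A,\one_B$. The first and third scalars are positive, by proximity to $G'$.

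For $G'=\Gb$, the first and third spaces already have total dimension $n$. So the other blocks vanish, and $G=\Gb$. For $G'=\Gp$, they have total dimension $n-1$, and the last block is nonzero. So that block has rank one and the second scalar vanishes, which says that $G$ is a pyramid. It is the only minimizer near $\Gp$. This proves statement~1 of the theorem.

If $\mathcal G$ contains only bipyramids, then $\tau k^2/n^2\to0$. If it contains only pyramids, then $\tau k^2/n^2\to\infty$. If it contains both, Proposition~\ref{p:stab} shows that the candidate near a minimizer has $J(G')\le\min J_\mu+o(1)$, and~\eqref{thr} decides between them. Statements~2 and~3 follow. Hence no sequence of counterexamples exists, and Theorem~\ref{thm} is proved.

\section{Appendix}

We prove Lemmas~\ref{l:adm} and~\ref{l:rem} in (R1). Choose $t_1=C\sqrt L$ so large that all contributions from $t>t_1$ are negligible. Unless stated otherwise, $t_0\le t\le t_1+1$, integrals in $t$ are over this interval, $\varphi=\varphi(t)$ and $\delta=M\bar\Phi(t)$. We have
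\begin{equation}\label{Zs}
\varphi\lesssim1/M,\qquad\int e^{\lambda t}\varphi^2\lesssim Z,\qquad\int e^{\lambda t}\varphi^2e^{-\delta/2}\asymp\int_{\delta\le1}e^{\lambda t}\varphi^2\asymp Z .
\end{equation}
For the last two statements, substitute $\delta$ for $t$ on $\{\delta\ge1\}$, and bound $e^{\lambda t}$ there by its value at $\delta=1$.

If $\|G\|^2=O(L^8M)$, Tur\'an's theorem provides $cM/L^{16}$ codewords with mutual correlations at most $L^{-4}$. Compare them by Slepian's inequality with an equicorrelated vector, and condition on its common component. This gives
\begin{equation}\label{low}
F_G(t_0)\le e^{-cL^2},
\end{equation}
even after one codeword is deleted. For such $G$, the range $t<t_0$ is negligible too.

\subsection{A product bound}

The next lemma is a version, for unequal thresholds, of the product bound in~\cite{Mul1}. We give a direct proof by the Hopf--Lax argument.

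\begin{lemma}\label{l:prod}
There is an absolute constant $C$ such that, for every correlation matrix and all thresholds $z_i\ge C$,
\[
\ln\PP\{X_i\le z_i\text{ for all }i\}\ge-\sum_i\bigl(\bar\Phi(z_i)+C\varphi(z_i)^2\bigr).
\]
\end{lemma}

\begin{IEEEproof}
By continuity assume $G\succ0$. Let $\Psi(\theta,u)$ be the logarithm of the distribution function with covariance $(1-\theta)I+\theta G$. For this covariance, $f(y)=\PP\{X_j\le u_j,\ j\ne i\mid X_i=y\}$ is log-concave, and $\theta\sum_{j\ne i}\rho_{ij}\partial_jf=-f'$. Since $\partial_i\Psi=\varphi(u_i)f(u_i)/\int_{-\infty}^{u_i}\varphi f$,
\[
\theta\sum_{j\ne i}\rho_{ij}\partial_j\ln\partial_i\Psi=-\frac{f'(u_i)}{f(u_i)}+\frac{\int_{-\infty}^{u_i}\varphi f'}{\int_{-\infty}^{u_i}\varphi f}\ge0 .
\]
Plackett's identity and $G\succeq0$ now give
\[
\partial_\theta\Psi=\tfrac12\sum_{i\ne j}\rho_{ij}(\partial_i\partial_j\Psi+\partial_i\Psi\,\partial_j\Psi)\ge-\tfrac12|\nabla\Psi|^2 .
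\]
The Hessian of $\Psi$ lies between minus the inverse covariance and $0$. So $\dot u=\nabla\Psi$, $u(1)=z$, can be solved on $[0,1]$. Along the solution $\dot\Psi\ge|\dot u|^2/2$, whence
\[
\Psi(1,z)\ge\sum_i\inf_y\bigl[\ln\Phi(y)+(z_i-y)^2/2\bigr].
\]
Each bracket is convex, and for large $z_i$ its minimizer lies in $[z_i-2\varphi(z_i),z_i]$. The lemma follows.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{l:adm} in (R1)}

Let $G$ minimize $J_\mu$, so that $J(G)\le0$. We suppress errors of order $e^{-cL^2}$.

\subsubsection*{Step 1: linearization}
Let $\cC_t=\{\max X_j\le t\}$ and $y=L^{-2}x+\sqrt{1-L^{-4}}\,x'$, with $x'$ an independent copy of $x$. Put $\Lambda=\sum_j\PP\{X_j>t\mid y\}$, so that $\E\Lambda=\delta$. Define $W$ and $D$ by
\begin{equation}\label{W}
\PP\{\cC_t\mid y\}=e^{-\delta}(1+\delta-\Lambda)+W,\qquad D(t)=\E|W| .
\end{equation}
We may assume that all $|\langle v_j,y\rangle|\le L$. The standardized conditional thresholds are then $t+O(1/L)$, so $\Lambda\sim\delta$. Lemma~\ref{l:prod} gives
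\[
W\ge\bigl[e^{-\Lambda}-e^{-\delta}(1+\delta-\Lambda)\bigr]-CM\varphi^2e^{-\delta/2}.
\]
The bracket is nonnegative, and $\E W=F_G-e^{-\delta}\le F_G-\Phi^M$. Using $J(G)\le0$ and~\eqref{Zs}, we get
\begin{equation}\label{D}
D\le F_G-e^{-\delta}+CM\varphi^2e^{-\delta/2},\qquad\int e^{\lambda t}D\le CMZ .
\end{equation}
For $\delta\le1$ the bracket is at least $c(\Lambda-\delta)^2$, so $\operatorname{var}\Lambda\le C(D+M\varphi^2)$. The variable $\sum_j\langle v_j,y\rangle^2$ has variance $2\|G\|^2$, and its covariance with $\Lambda$ is $L^{-4}t\varphi\|G\|^2$. Hence $\operatorname{var}\Lambda\ge L^{-8}\varphi^2\|G\|^2$. Integrating gives $\|G\|^2=O(L^8M)$.

Write $s_i=\langle v_i,s\rangle$ and $\varrho_i=\sum_j\rho_{ij}^2$. Then $|s_i|\le|s|\lesssim M^{3/4}$.

\subsubsection*{Step 2: the cost of a weakly correlated codeword}
For an index set with $|\cI|\lesssim1$, let $\cC_t^\cI=\{X_j\le t,\ j\notin\cI\}$. For a standard normal $Y$ define
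\[
U^\cI(Y)=-\frac2Z\int e^{\lambda t}\cov\bigl(1_{\cC_t^\cI},1_{\{Y>t\}}\bigr)dt .
\]
Let $Y_{\theta,v}=\theta\langle v,x\rangle+\sqrt{1-\theta^2}\,Y_0$, where $|v|=1$ and $Y_0$ is an independent standard normal. Replacing one codeword increases $\nu$ by at most $1$. So minimality and~\eqref{low} give
\begin{equation}\label{U0}
U^{\{i\}}(X_i)\le U^{\{i\}}(Y_{\theta,v})+\mu+o(1).
\end{equation}
For $0\le\theta\le L^{-4}$, realize $Y_{\theta,v}$ as $\theta L^2\langle v,y\rangle$ plus independent noise. Then $\PP\{Y_{\theta,v}>t\mid y\}\sim\bar\Phi(t)$. Passing from $\cC_t$ to $\cC_t^\cI$ changes the covariance by $\tO(\varphi^2)$, and $e^{-\delta}=\Phi^{M-2}+\tO(1/M)$. Thus~\eqref{W}, \eqref{D} and~\eqref{a} give
\begin{equation}\label{U1}
U^\cI(Y_{\theta,v})=2\sum_j\psi(\theta\langle v,v_j\rangle)+\tO(1)=2\theta\langle v,s\rangle+(1+o(1))\tau\theta^2\sum_j\langle v,v_j\rangle^2+\tO(1).
\end{equation}

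\subsubsection*{Step 3: the cost of an actual codeword}
We show that
\begin{equation}\label{U2}
U^\cI(X_i)\ge L^{-8}\varrho_i-\tO(1+|s_i|).
\end{equation}
Testing~\eqref{W} against $\langle v_i,y\rangle$ gives
\[
m(t):=\E[X_i;\cC_t^\cI]=-e^{-\delta}\varphi s_i+\tO(D+\varphi).
\]
Put $\epsilon(t)=MZe^{-\lambda t}$, which is at least $c/M$ when $\delta\ge1$. Average~\eqref{D} over $[t,t+L^{-C}]$ and use the monotonicity of $F_G$. For every $C_1$ this gives a $C_2$ with $D(t)\le L^{-C_1}e^{-\delta}+L^{C_2}(\epsilon(t)+1/M)$ for $t\le t_1$.

Let $t_*<t_1$ be the first $t\ge t_0$ with $e^{-\delta}\ge L^{C_3}\epsilon(t)$, where $C_3$ is sufficiently large. For $t_*\le t\le t_1$ we obtain
\begin{equation}\label{good}
\PP(\cC_t^\cI)\sim e^{-\delta},\qquad|m(t)|+\varphi(t_0)\le\PP(\cC_t^\cI)/L .
\end{equation}

Given $t$, put $t'=\max\{t,t_*\}$, $\cC=\cC_{t'}^\cI$ and $\kappa=|m(t')|+\varphi(t)$. For $0<\theta<1$, the function $f(z)=\PP\{\cC\mid Y_{\theta,v_i}=z\}$ is smooth and log-concave. We claim that $f'(t)\le C\kappa$.

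If $f'(t)>0$, then $f$ increases up to $t$, and integration by parts gives $\int_{-\infty}^tf'(z)\varphi(z)dz\le\kappa$. So $f'(z_0)\le C\kappa$ for some $z_0\in[0,1]$. Also
\[
\PP(\cC)\le f(z_0)+\int_{z_0}^tf'(z)\bar\Phi(z)dz+\bar\Phi(t)\le f(z_0)+C\kappa .
\]
By~\eqref{good}, $f'(z_0)/f(z_0)\le C/L$. Log-concavity yields $f'(t)\le f'(z_0)e^{Ct/L}\le C\kappa$, as claimed.

Expanding in Hermite polynomials shows that $\theta\,\partial_\theta\PP\{\cC,Y_{\theta,v_i}>t\}=\varphi(t)f'(t)$. So this probability increases by at most $\tO(\varphi\kappa)$ as $\theta$ goes from $L^{-4}$ to $1$. For $t\ge t_*$, the effect on $U^\cI$ is a decrease of at most $\tO(1+|s_i|)$, by~\eqref{D}. For $t<t_*$, the same estimate gives
\[
\PP\{\cC_t^\cI,X_i>t\}\le\PP\{\cC,X_i>t\}\lesssim\varphi\,\PP(\cC)\lesssim\varphi\,\epsilon(t),
\]
which contributes $\tO(1)$. Together with~\eqref{U1} at $\theta=L^{-4}$, this proves~\eqref{U2}.

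\subsubsection*{Step 4: conclusion}
Since $\sum_is_i^2\le\|G\||s|^2$, some $l$ has $|s_l|\lesssim M^{-1/4}|s|$. Apply~\eqref{U0}--\eqref{U2} to $l$, with $v=-s/|s|$ and $\theta=L^CM^{-1/4}$ for large $C$. This gives $|s_l|\lesssim1$, which is trivial if $s=0$. Apply them to $l$ again, with $v=\pm v_i$ and $\theta=L^{-4}\varrho_i^{-1/2}$, to get $|s_i|\lesssim\sqrt{\varrho_i}$. Applied to $i$ with $\theta=0$, they give $\varrho_i\lesssim1+|s_i|$. Hence $\varrho_i\lesssim1$ and $|s_i|\lesssim1$ for all $i$.

Finally, suppose that $\rho=\rho_{ij}>0$ with $i\ne j$. Let $\cI$ consist of the $l$ with $\max\{|\rho_{il}|,|\rho_{jl}|\}>L^{-4}$, so that $|\cI|\lesssim1$. By~\eqref{U0} and~\eqref{U2}, $U^{\{i\}}(X_i)-U^\cI(X_i)\le\tO(1)$. The event $\cC_t^\cI\setminus\cC_t^{\{i\}}$ has probability $\tO(\varphi)$ and contains $\cC_t^\cI\cap\{X_j>t\}$. Therefore
\[
\int e^{\lambda t}\,\PP\{\cC_t^\cI,X_i>t,X_j>t\}\,dt\lesssim Z .
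\]
Let $Y_\pm$ be the standardized sum and difference of $X_i,X_j$; if $\rho=1$, take $Y_-$ independent of everything. Require $|Y_-|\le1/t$, and require $Y_+$ to lie in the unit interval starting at $(t+1/t)\sqrt{2/(1+\rho)}$. This forces $X_i,X_j\ge t$ and has probability $\gtrsim e^{-t^2/(1+\rho)}$. Given such $Y_\pm$, each $X_l$ with $l\notin\cI$ has mean $O(1/t)$ and variance at most $1$. For $\delta\le c$, the union bound then gives $\cC_t^\cI$ conditional probability at least $1/2$. Thus $e^{L\rho/2}\lesssim1$, which completes~\eqref{adm}.

\subsection{Proof of Lemma~\ref{l:rem} in (R1)}

Put $\eta=M^{-K-3}$ and $\hat G=(1-\eta)G+\eta I$, and define
\[
R(G)=\frac2Z\int e^{\lambda t}\Bigl(F_{\hat G}-\Phi^M-\Phi^{M-2}\sum_{i<j}C_t(\hat G_{ij})\Bigr)dt .
\]
By~\eqref{low} and Plackett's identity, $J-E-R$ is negligible. Below we write $G$ for $\hat G$. We differentiate $F_G$ in its $M$ thresholds $u_i$ and evaluate at $u=t\one$.

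Every partial derivative $\partial$ of order at most six that involves exactly the variables in a set $S$ satisfies
\begin{equation}\label{der}
|\partial F_G|\lesssim\varphi^{|S|}.
\end{equation}
To prove this, let $f_S=(\prod_{i\in S}\partial_i)F_G$, which lies between $0$ and the density of $(X_i)_{i\in S}$. The Gaussian density gives $\sum_j\rho_{ij}\partial_jf_S=-u_if_S$ for $i\in S$. That is,
\[
(\partial_if_S)_{i\in S}=-G_{SS}^{-1}\Bigl(u_Sf_S+\sum_{j\notin S}G_{Sj}f_{S\cup\{j\}}\Bigr).
\]
Iteration expresses $\partial F_G$ through the $f_{S'}$ with $S'\supseteq S$ and $|S'|\le6$. The coefficients are $O((t/\theta)^6)$, where $\theta\ge\eta$ is the least eigenvalue of $G_{S'S'}$.

Let $\epsilon=C\ln L/L$ bound the correlations from above. Apply $\one^\T G_{S'S'}^{-1}\one\ge(\one^\T p)^2/p^\T G_{S'S'}p$ with $p=\one$, and with $p$ the entrywise modulus of a least eigenvector. This gives
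\[
\one^\T G_{S'S'}^{-1}\one\ge\max\{|S'|-C\epsilon,\ 1/(\theta+12\epsilon)\}.
\]
If $\theta$ is below a sufficiently small constant, the second bound makes the term smaller than $\varphi^6$, despite the powers of $\eta^{-1}$. Otherwise the first bound makes it $\tO(\varphi^{|S'|})$. Summing over $S'$, with $M\varphi\lesssim1$, proves~\eqref{der}.

Second derivatives in the correlations are derivatives $\partial$ of order four in the thresholds, with $|S|\in\{2,3,4\}$. Interpolate from $G$ to $G_{SS}\oplus I$. By~\eqref{der} and $\sum_j|\rho_{ij}|\lesssim\sqrt M$, this changes $\partial F$ by $\tO(M^{-1/2}\varphi^{|S|})$. For $|S|=2$, the value at $G_{SS}\oplus I$ is $\Phi^{M-2}C_t''$, which is exactly the term subtracted in $R$. For $|S|\ge3$, interpolate further to $I$:
\[
\partial F_G=\partial F_I+\tO\Bigl(\varphi^{|S|}\sum_{i\ne j\in S}(|\rho_{ij}|+M^{-1/2})\Bigr).
\]
For $|S|=4$, the errors form a matrix of Frobenius norm $\tO(\varphi^4M^{3/2})$. For $|S|=3$ and a fixed repeated index, they form one of norm $\tO(\varphi^3M^{1/2})$. All errors together thus contribute $\tO(\varphi^2M^{-1/2})\|\Delta\|\|\Delta'\|$ to the Hessian.

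The terms $\partial F_I$ contribute $\tO(\varphi^3)$ times $\langle\Delta\one,\Delta'\one\rangle-\langle\Delta,\Delta'\rangle$, and $\tO(\varphi^4)$ times
\[
(\one^\T\Delta\one)(\one^\T\Delta'\one)-4\langle\Delta\one,\Delta'\one\rangle+2\langle\Delta,\Delta'\rangle .
\]
Both are $\tO(\varphi^2)\|\Delta\|_*\|\Delta'\|_*$. Integrating with~\eqref{Zs} gives the bound on $R''$.

At $\hat G_1$, the pairs and single vectors form independent blocks. For $i,j$ in different blocks, $\partial_i\partial_jF=F\,\partial_i\ln F\,\partial_j\ln F$, where $\partial_i\ln F=\varphi(1+O(\varphi))$ and $F=\Phi^{M-2}(1+\tO(1/M))$. So these entries of $\nabla R(G_1)$ have the form $\epsilon_i+\epsilon_j+\tO(M^{-2})$, with $|\epsilon_i|\lesssim1/M$. The entries within pairs are negligible. Hence $|R'(G_1)[\Delta]|\lesssim\|\Delta\|_*$. The Hessian bound extends this to $\|G-G_1\|=O(1)$, since $\|\cdot\|_*\le2\|\cdot\|$.

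\begin{thebibliography}{99}
\bibitem{Bal} A.~V. Balakrishnan, ``A contribution to the sphere-packing problem of communication theory,'' \emph{J. Math. Anal. Appl.}, vol.~3, 1961.
\bibitem{LS} H.~J. Landau and D.~Slepian, ``On the optimality of the regular simplex code,'' \emph{Bell Syst. Tech. J.}, vol.~45, 1966.
\bibitem{Far} S.~M. Farber, ``On the signal selection problem for phase coherent and incoherent communication channels,'' Ph.D. thesis, Caltech, 1968.
\bibitem{Pas} A.~Pastore, ``A proof of the Weak Simplex Conjecture,'' arXiv preprint, June 2023.
\bibitem{Mul1} A.~Mulgund, ``Stochastic domination of Gaussian maxima: A resolution of the Weak Simplex Conjecture,'' arXiv:2607.14087.
\bibitem{Mul2} A.~Mulgund, ``Stochastic domination of Gaussian maxima by the regular simplex,'' arXiv:2609.28452.
\bibitem{Su} M.~Su, K.~Yang, H.~Xu, and C.-L. I, ``The equality cases of the Weak Simplex Conjecture,'' arXiv:2608.19093.
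\bibitem{Jin} J.~Jin, J.~Li, H.~Tan, and J.~Wang, ``A proof and some consequences of the spherical cap conjecture,'' arXiv:2612.06442.
\bibitem{Ran} R.~A. Rankin, ``The closest packing of spherical caps in $n$ dimensions,'' \emph{Proc. Glasgow Math. Assoc.}, vol.~2, 1955.
\bibitem{CK} H.~Cohn and A.~Kumar, ``Universally optimal distribution of points on spheres,'' \emph{J. Amer. Math. Soc.}, vol.~20, 2007.
\bibitem{Web} C.~L. Weber, ``New solutions to the signal design problem for coherent channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, 1966.
\bibitem{Zla} N.~Zlatanov, ``Beyond minimum distance: The optimal leading coefficient in the high-SNR error-probability expansion for AWGN spherical codes,'' arXiv:2608.25805.
\bibitem{Alc} J.~Alcala \emph{et al.}, ``Neural collapse in the orthoplex regime,'' arXiv:2603.20587.
\bibitem{Sch} R.~E. Schwartz, ``The phase transition in 5 point energy minimization,'' arXiv:1610.03303.
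\bibitem{Pla} R.~L. Plackett, ``A reduction formula for normal multivariate integrals,'' \emph{Biometrika}, vol.~41, 1954.
\bibitem{Sle} D.~Slepian, ``The one-sided barrier problem for Gaussian noise,'' \emph{Bell Syst. Tech. J.}, vol.~41, 1962.
\bibitem{Pre} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{Lew} D.~R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol.~63, 1978.
\bibitem{Tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht, ``Low-rank solutions of linear matrix equations via Procrustes flow,'' in \emph{Proc. ICML}, 2016.
\end{thebibliography}
\end{document}
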